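# Reset-Free Reinforcement Learning When No Policy Is Reset-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing reduction for reset-free reinforcement learning (RL) assumes that some policy never needs a reset. We drop this assumption. The learner must match the reward of the best among the safest policies, while using few resets beyond the unknown number $N^*$ that those policies need. For any class of MDPs, we reduce this task to two unconstrained ones: RL with a fixed price per reset, and estimation of $N^*$ from few rounds. The reduction applies with adaptive initial states, with a fixed initial state, and on a single trajectory without episodes. In the last two settings we prove that both tasks are also necessary, up to logarithmic factors and the addition of one known action. For linear MDPs this determines the optimal trade-off. Over $K$ rounds, regret $R\gtrsim\sqrt K$ costs $N^*+\tilde\Theta\big(K/R+\sqrt{KN^*/R}\big)$ resets, up to polynomial factors in the dimension and the horizon or span.

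## 1 Introduction

A robot that learns on hardware needs a person to put it back each time it falls. Reset-free RL asks how to learn while keeping these interventions rare. Nguyen and Cheng (2023) gave the first guarantees, through a reduction to a primal-dual game. In linear MDPs they obtain $\tilde O(\sqrt K)$ regret and $\tilde O(\sqrt K)$ resets over $K$ episodes. They assume that every initial state admits a policy whose reset probability is exactly zero. They also assume that the optimal Lagrange multiplier is a bounded linear function of known features.

The first assumption fails as soon as every gait has some chance of slipping, and no finite experiment can confirm it. Nguyen and Cheng observe that without it the number of resets can be linear in $K$. That count, however, includes resets that nobody could avoid. We therefore ask:

> How many resets beyond the unavoidable ones does learning require, and which unconstrained problems must a learner be able to solve?

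We answer the second question for arbitrary MDP classes. A learner must be able to do ordinary RL at each fixed price per reset. It must also be able to *audit* the environment, which means estimating the unavoidable number of resets $N^*$ while giving up few rounds. The second requirement is invisible to the Lagrangian, and it is the one that sets the rate in linear MDPs.

There, suppressing logarithms and model parameters, the optimal number of resets at regret $R$ is
$$
N^*+\frac KR+\sqrt{\frac{KN^*}{R}} .
$$
One algorithm attains this without knowing $N^*$. Three consequences follow.

- With $\tilde O(\sqrt K)$ regret, the algorithm uses at most $(1+\epsilon)N^*+\tilde O(\sqrt K/\epsilon)$ resets, for all $\epsilon\in(0,1]$ at once. At $N^*=0$ this is the rate of Nguyen and Cheng, with both assumptions removed.
- In the worst case, the best common rate for regret and avoidable resets is $K^{2/3}$, although every fixed-price problem has rate $\sqrt K$.
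- A learner that guarantees regret $R$ on all instances needs about $K/R$ resets even on some instances that do have a reset-free policy.

Without a reset-free policy, the episodic benchmark can be lenient, because it is evaluated at initial states that the learner itself produced. We therefore also prove the results on a single trajectory. There $N^*$ is $K$ times the least long-run reset rate of any policy.

## 2 Related Work

The closest work is Nguyen and Cheng (2023). Their saddle-point proof builds a policy that first minimizes the reset probability and then maximizes reward. We use that policy as the episodic benchmark. They name non-episodic learning and nonlinear function approximation as open directions, and our reduction applies to both.

Recent work on constrained MDPs removes Slater's condition and bounds on the multiplier. Yu, Wei and Lee (2026) obtain $\sqrt K$ rates for adversarial linear problems. Zhou (2026) obtains them without cancellation across episodes, even at the tightest feasible threshold. Sarkar and Sinha (2026) treat contextual bandits with adversarial contexts. In all of these a feasible threshold is *given*. Here the threshold is the unknown optimum, and we determine the cost of not knowing it. Our rule for raising the price is a discrete form of the exponential potential of Sinha and Vaze (2024), and we do not claim that idea.

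Our objective is lexicographic. In bandits, $K^{2/3}$-type rates for such objectives appear in Tekin and Turğay (2018). For the related cost-subsidy problem, Sinha et al. (2021) prove a $K^{2/3}$ lower bound and match it by exploring first. Our lower bound refines that kind of two-instance argument to depend on $R$ and $N^*$. In RL, Skalse et al. (2022) prove asymptotic convergence, and Xue et al. (2025) prove regret bounds under a bound on the exchange rate between objectives. We need no such bound.

Our linear MDP learner has a first-order regret bound, in the line of Wagenmaker et al. (2022) and Wang et al. (2023). It borrows uncertainty weights from He et al. (2022), optimistic fixed points from Wei et al. (2021), and variance telescoping from shortest-path analyses such as Chen et al. (2021). Auditing at random times comes from label-efficient prediction (Cesa-Bianchi et al., 2005).

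To our knowledge, the following contributions are new.

1. A reduction for reset-free RL that needs no feasibility assumption and no model of the multiplier (Theorem 4.3).
2. A converse showing that both ingredients of the reduction are necessary (Theorem 4.4).
3. The optimal trade-off in $K$, $R$ and $N^*$ for linear MDPs, with or without episodes (Theorems 5.3 and 5.4).

## 3 Preliminary

**Problem Setup and Notation.** At each step the agent chooses one of finitely many actions. It observes a reward $r\in[0,1]$, a reset flag $c\in\{0,1\}$ and a next state $s'$. Their joint law depends only on the current state and action. There are $K\ge2$ rounds. Round $k$ yields total reward $y_k\in[0,H]$ and $c_k\in\{0,1\}$ resets, which we compare with benchmarks $u_k$ and $q_k$. We consider three protocols.

*Adaptive start.* A round is an episode of $H$ steps in a layered MDP. After a flag, the episode continues in an absorbing state with no rewards or flags. The initial state $s_1^k$ may depend arbitrarily on earlier rounds. With $V_r^\pi$ the expected return and $V_c^\pi$ the reset probability, set
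$$
q_k=\min_\pi V_c^\pi(s_1^k),\qquad u_k=\max\{V_r^\pi(s_1^k):V_c^\pi(s_1^k)=q_k\}.
$$
Nguyen and Cheng study the case $q_k\equiv0$.

*Fixed start.* This is the same protocol with one initial state, so $(u_k,q_k)=(u,q)$ is constant.

*Continuing.* A round is one step of a single trajectory, and $H=1$. Here $q_k=q$ is the least long-run reset rate, and $u_k=u$ is the best long-run reward rate among policies attaining it. Guarantees must hold from every initial state. We make the usual bounded-span assumption.

**Assumption 3.1** (continuing protocol only). For a known $B\ge1$, there are a stationary policy $\pi^*$ and functions $f,h_c,h_r$ with values in $[0,B]$ such that, for all $s,a$,
$$
\begin{aligned}
q+f(s)&\le\mathbb E[c+f(s')\mid s,a],\\
q+h_c(s)&\ge\mathbb E_{\pi^*}[c+h_c(s')\mid s],\\
1-u+h_r(s)&\ge\mathbb E_{\pi^*}[1-r+h_r(s')\mid s].
\end{aligned}
$$

Consider any finite MDP in which the agent may request a reset to a fixed distribution. On the states reachable from that distribution the MDP is communicating, so the assumption holds for some $B$. In the episodic protocols we put $B=1$.

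**Objective.** For a set $J$ of rounds, define
$$
\mathrm{Reg}(J)=\sum_{k\in J}(u_k-y_k),\qquad \mathrm{Exc}(J)=\sum_{k\in J}(c_k-q_k),\qquad q(J)=\sum_{k\in J}q_k .
$$
Let $N^*=q([K])$, so the total number of resets is $N^*+\mathrm{Exc}([K])$. We put $N_k^*=q([k])$ with adaptive starts, and $N_k^*=N^*$ in the other two protocols. Regret is a signed sum, as in Nguyen and Cheng. We use realized rewards and resets, which differ from their expected versions by martingale terms that our upper bounds for linear MDPs absorb.

Fix $\delta\in(0,1/2)$, and write $\iota=\log(2K/\delta)$ and $L=\lceil\log_2K\rceil+2$. An **$(R,E)$-learner** for a class $\mathcal M$ guarantees on each member, with probability $1-\delta$,
$$
\mathrm{Reg}([k])\le R\quad\text{and}\quad \mathrm{Exc}([k])\le E(N_k^*)\qquad\text{for all }k\le K .
$$

Since $q_k$ is a minimum, the excess cannot be very negative.

**Lemma 3.2.** There is an absolute constant $C_0\ge1$ with the following property. Let $E_0(N)=C_0(\sqrt{B\iota N}+B\iota)$. Fix any way of playing and any rule that selects rounds before they are played. In the continuing protocol, the selected rounds must be consecutive. With probability $1-\delta$, every set $J$ of successive selected rounds has $\mathrm{Exc}(J)\ge-E_0(q(J))$.

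A **tolerance** is a nondecreasing function $E\ge E_0$ on $[0,K]$ with $E(N+x)\le2E(N)+x$. Large constants are tolerances, and so is $\sqrt{\Gamma N}+\Gamma$ for $\Gamma\ge C_0^2B\iota$. Throughout Section 4, $E$ is a tolerance and $R\ge H$.

## 4 A Complete Reduction for Reset-Free RL

We first define two unconstrained problems. We then show that solving them suffices, and that it is necessary. Full proofs are in Appendix A.2.

### 4.1 Two Unconstrained Problems

The first problem is ordinary RL with reward $r-\lambda c$, where the price $\lambda$ never changes during a run.

**Definition 4.1.** The class $\mathcal M$ has **$(R,E)$-priced learners** if for each $\lambda>0$ some algorithm $\mathcal A_\lambda$ guarantees, with probability $1-\delta$,
$$
\mathrm{Reg}([k])+\lambda\,\mathrm{Exc}([k])\le R+\lambda E(N_k^*)\qquad\text{for all }k\le K.
$$

The second problem is estimation. An *auditor* either plays a round itself or passes it to someone else. In the continuing protocol, its own rounds must form an initial segment. Before each passed round $k$ it announces an estimate $\hat q_k\ge0$ and an error bar $e_k$, where $e_k$ is nondecreasing.

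**Definition 4.2.** An **$(R,E)$-auditor with slack $\kappa\ge1$** and failure probability $\delta'$ satisfies the following with probability $1-\delta'$, however the passed rounds are played.

1. For all $k$, the set $I_k$ of its own rounds up to $k$ has $|I_k|\le\kappa R/H$ and $\mathrm{Exc}(I_k)\le\kappa E(N_k^*)$.
2. At each passed round, $E(N_k^*)\le e_k\le\kappa E(N_k^*)$.
3. Every set $J$ of successive passed rounds ending at $k$ has $\big|\sum_{i\in J}(\hat q_i-q_i)\big|\le e_k$ and $\mathrm{Exc}(J)\ge-e_k$.

The last inequality follows from item 2 and Lemma 3.2, at an extra failure probability $\delta$. If a reset-free policy is promised, the auditor is trivial: it passes every round and announces $\hat q_k=0$ and $e_k=E(0)$.

### 4.2 The Reduction and Its Converse

**Algorithm 1.** Run the auditor. On each passed round $k$:

1. Let $e$ be the least power of two with $e\ge e_k$. If this value is new, begin a new *stage* with phase index $j=0$.
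2. Each *phase* uses a fresh copy of $\mathcal A_\lambda$ with $\lambda=2^jR/e$. Let the current copy play the round.
3. If the sum of $c_i-\hat q_i$ over the current phase has reached $6e$, the phase is *complete*. Increase $j$ by one.

**Theorem 4.3** (sufficiency). In any of the three protocols, suppose $\mathcal M$ has $(R,E)$-priced learners and an $(R,E)$-auditor with slack $\kappa$. With probability $1-\delta'-O(L(L+\kappa))\delta$, Algorithm 1 satisfies, for all $k\le K$,
$$
\mathrm{Reg}([k])\le O(L+\kappa)\,R,\qquad \mathrm{Exc}([k])\le33\kappa L\,E(N_k^*).
$$

For the converse, let $\alpha\in[0,1]$. Form $M^\alpha$ from $M$ by setting all rewards to zero and adding one known *outside action*, available at the start of a round. This action uses up the round, pays $H$, and raises the flag at the end with probability $\alpha$. In the continuing protocol it leaves the state unchanged. Let $\mathcal M^\alpha=\{M^\alpha:M\in\mathcal M\}$.

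**Theorem 4.4** (necessity). In the fixed-start or continuing protocol, let $R\le HK/2$. Suppose $\mathcal M$ and every $\mathcal M^\alpha$ have $(R,E)$-learners. Then $\mathcal M$ has $(R,E)$-priced learners, and it has an $(R,E)$-auditor with slack $O(L)$ and failure probability $O(L\delta)$.

Apart from Assumption 3.1, neither theorem assumes any structure on $\mathcal M$.

**Building Both Ingredients from One RL Algorithm.** Define losses in $[0,1]$ by
$$
\ell_k=\frac{H-y_k+\lambda c_k}{H+\lambda},\qquad \ell_k^*=\frac{H-u_k+\lambda q_k}{H+\lambda}.
$$
For $\lambda=\infty$ these mean $c_k$ and $q_k$.

**Corollary 4.5.** Suppose that for each fixed $\lambda\in(0,\infty]$ some algorithm guarantees, with probability $1-\delta$,
$$
\sum_{i\le k}(\ell_i-\ell_i^*)\le\sqrt{D\sum_{i\le k}\ell_i^*}+D\qquad\text{for all }k\le K,\tag{1}
$$
where $D\ge C_0^2B\iota$. Let $4H\sqrt{DK}\le R\le HK$ and $\Gamma=2DHK/R$. Then some learner has, with probability $1-O(L^2\delta)$,
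$$
\mathrm{Reg}([K])=O(LR),\qquad \mathrm{Exc}([K])=O\big(L(\sqrt{\Gamma N^*}+\Gamma)\big).
$$
If the right side of (1) is only $\sqrt{Dk}+D$, the same holds with $K$ in place of $N^*$.

### 4.3 Proof Sketches

**Theorem 4.3.** Phase $j$ loses at most $3\cdot2^jR$ in reward. A complete phase has made many avoidable resets, and the priced guarantee then forces it to have *gained* $3\cdot2^jR$. These gains pay for the last phase of the stage. Since rewards are bounded, only logarithmically many phases can be complete.

**Theorem 4.4.** We simulate the learner for $M^\alpha$. If $\alpha\le q$, the outside action is both safest and best, so the learner uses at most $R/H$ real rounds. If $\alpha$ is noticeably above $q$, it must use more to keep its excess small. Counting its requests therefore tests $q$ against $\alpha$, and bisection yields an auditor.

## 5 The Optimal Trade-off for Linear MDPs

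We use the linear MDP model of Jin et al. (2020). In the episodic case it includes the absorbing state.

**Assumption 5.1.** There is a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. In each layer, the conditional means of $r$, of $c$, and of $g(s')$ for any measurable $|g|\le1$ are linear in $\phi(s,a)$, with coefficient vectors of norm at most $\sqrt d$.

### 5.1 Algorithm

By Corollary 4.5, we only need an algorithm satisfying (1). Place each layer's features in a separate block of $\mathbb R^{dH}$, and number the $T=KH$ steps consecutively. Step $t$ has state $s_t$, feature $\phi_t$, next state $s_t'$, and loss
$$
z_t=(1-r+\lambda c)/(H+\lambda),
$$
where $r$ and $c$ are the reward and flag of that step. The losses in round $k$ sum to $\ell_k$. All value functions are zero at the terminal state of an episode.

We weight each sample by the inverse of its uncertainty:
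$$
\Lambda_1=I,\qquad \sigma_t=\|\phi_t\|_{\Lambda_t^{-1}},\qquad \Lambda_{t+1}=\Lambda_t+\phi_t\phi_t^\top/\sigma_t .
$$
Features are nonzero because the constant function is linear in them. For suitable absolute constants $C_1,C_2$, set
$$
S=4dH\log(T+1),\quad \chi=C_1d^2H\log(2dHBK/\delta),\quad \beta(Z)=C_2\big(\sqrt{\chi BZ}+\chi BS\big).
$$
Given the data so far, with current matrix $\Lambda$ and total loss $Z$, define
$$
\begin{aligned}
\hat w(v)&=\Lambda^{-1}\sum_i\phi_i\,(z_i+v(s_i'))/\sigma_i,\\
Q_w(s,a)&=\langle\phi(s,a),w\rangle-\beta(Z)\|\phi(s,a)\|_{\Lambda^{-1}},\\
v_{w,\rho}(s)&=\operatorname{clip}_{[0,B]}\big(\min_aQ_w(s,a)-\rho\big).
\end{aligned}
$$

**Algorithm 2.** Always play an action minimizing the most recently computed $Q_w$. Recompute it at the first round, and at the start of any round in which $\det\Lambda$ has doubled since the last computation.

- *Episodic protocols.* Take $\rho=0$ and solve $w=\hat w(v_{w,0})$ by backward induction over the layers.
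- *Continuing protocol.* Take the least $\rho\in\{0,1/K,\dots,1+1/K\}$ for which some $w$ satisfies $w=\hat w(v_{w,\rho})$ and $\sup_s\min_aQ_w(s,a)-\rho\le B$, and use that $w$. If there is none, play arbitrarily.

### 5.2 Analysis

**Lemma 5.2.** Under Assumption 5.1, and Assumption 3.1 in the continuing protocol, Algorithm 2 satisfies (1) with $D=O(\chi BS^2)=\tilde O(d^4H^3B)$.

Corollary 4.5 now gives the upper bound.

**Theorem 5.3.** Under the same assumptions, let $4H\sqrt{DK}\le R\le HK$. In each of the three protocols there is a learner that is not told $N^*$ and that, with high probability, has regret $\tilde O(R)$ and makes at most
$$
N^*+\tilde O\!\left(\frac{DHK}{R}+\sqrt{\frac{DHK\,N^*}{R}}\right)
$$
resets. In the episodic protocols it runs in polynomial time.

The dependence on $K$, $R$ and $N^*$ cannot be improved.

**Theorem 5.4.** Let $d\ge2$, $0<R\le HK/8$ and $0\le N\le K/2$. In any of the three protocols, suppose a learner has expected regret at most $R$ on every $d$-dimensional linear MDP satisfying our assumptions. Then on some such MDP with $N^*=N$,
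$$
\mathbb E\,\mathrm{Exc}([K])=\Omega\!\left(\min\Big\{K,\ \frac{dHK}{R}+\sqrt{\frac{dHK\,N}{R}}\Big\}\right).
$$

By Lemma 5.2, linear MDPs have priced learners with $R$ and $E$ both $\tilde O(\sqrt K)$. Theorem 5.4 with $N=K/2$ forces regret or excess of order $K^{2/3}$. Priced learners alone therefore do not determine the rate.

**Proof Sketch of Lemma 5.2.** The weights give every regressor $\phi_i/\sigma_i$ norm at most one in the metric $\Lambda^{-1}$. The confidence radius then depends only on the total variance of the targets, and the widths $\sigma_t$ sum to at most $S$. For a fixed point, the total variance telescopes along past trajectories to about $B$ times the loss incurred. The regret is thus of order $S\beta(Z)$. Full proofs are in Appendix A.3.

### 5.3 Other Instantiations

Corollary 4.5 does not look inside the base algorithm. Take any function class, linear or not, on which ordinary RL has anytime regret $\tilde O(\sqrt k)$ for each fixed loss $\ell$ above. It then admits a learner with regret and avoidable resets both $\tilde O(K^{2/3})$. If the base algorithm has a small-loss bound, the class admits the whole trade-off of Theorem 5.3.

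## 6 Conclusion

Reset-free RL does not require a reset-free policy. It reduces to fixed-price RL together with an audit of the unavoidable risk, and in linear MDPs the audit determines the optimal number of resets.

Four limits remain. The polynomial factors in $d$, $H$ and $B$ are not matched. The general converse does not cover adaptive starts, although the linear lower bound does. We do not know how to compute the continuing fixed point efficiently. Finally, our regret lets gains in some rounds offset losses in others.

## References

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- Cesa-Bianchi, Lugosi, Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
- Chen, Jafarnia-Jahromi, Jain, Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. NeurIPS 2021.
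- Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- He, Zhou, Zhang, Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.
- Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
- Nguyen, Cheng. Provable reset-free reinforcement learning by no-regret reduction. ICML 2023.
- Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- A. Sinha, Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS 2024.
- D. Sinha, Sankararaman, Kazerouni, Avadhanula. Multi-armed bandits with cost subsidy. AISTATS 2021.
- Skalse, Hammond, Griffin, Abate. Lexicographic multi-objective reinforcement learning. IJCAI 2022.
- Tekin, Turğay. Multi-objective contextual multi-armed bandit with a dominant objective. IEEE Trans. Signal Process., 2018.
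- Wagenmaker, Chen, Simchowitz, Du, Jamieson. First-order regret in reinforcement learning with linear function approximation: a robust estimation approach. ICML 2022.
- Wang, Zhou, Wu, Kallus, Sun. The benefits of being distributional: small-loss bounds for reinforcement learning. NeurIPS 2023.
- Wei, Jafarnia-Jahromi, Luo, Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS 2021.
- Xue et al. Multi-objective linear reinforcement learning with lexicographic rewards. ICML 2025.
- Yu, Wei, Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
- Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## A Appendix

The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Proofs for Section 3

We use Freedman's (1975) inequality in the form obtained by a union bound over dyadic variance levels. Let $X_1,\dots,X_T$ be martingale differences with $|X_i|\le b$. Let $\mathcal V_t$ be the sum of their first $t$ conditional variances, and let $x\ge\log(4T/\delta)$. With probability $1-\delta/2$,
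$$
\Big|\sum_{i\le t}X_i\Big|\le C\big(\sqrt{x\mathcal V_t}+bx\big)\qquad\text{for all }t\le T.\tag{2}
$$

**Lemma A.1.** Let $z_i\in[0,1]$ be step losses. Fix a function $v$ with values in $[0,B]$ that is zero at terminal states, and fix predictable coefficients $g_i\in[-1,1]$. Write $\mathbb E_i$ for expectation given the history through the choice of action at step $i$. Put
$$
Y_i=z_i+v(s_i'),\quad m_i=\mathbb E_iY_i,\quad \varepsilon_i=Y_i-m_i,\quad Z_t=\sum_{i\le t}z_i,\quad G_t=\sum_{i\le t}(v(s_i)-m_i)_+ .
$$
For $x\ge\log(4T/\delta)$, with probability $1-\delta$,
$$
\Big|\sum_{i\le t}g_i\varepsilon_i\Big|\le C\Big(\sqrt{xB(Z_t+G_t)}+xB\Big)\qquad\text{for all }t\le T.
$$

*Proof.* Let $\mathcal V_t=\sum_{i\le t}\mathrm{Var}_i(Y_i)$, and decompose it as
$$
\mathcal V_t=\sum_{i\le t}(\mathbb E_iY_i^2-Y_i^2)+\sum_{i\le t}(Y_i^2-v(s_i)^2)+\sum_{i\le t}(v(s_i)^2-m_i^2).
$$
Since $0\le Y_i\le2B$, we have $\mathrm{Var}_i(Y_i^2)\le16B^2\mathrm{Var}_i(Y_i)$. By (2), the first sum is at most $C(B\sqrt{x\mathcal V_t}+xB^2)$.

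For the second sum, $Y_i^2\le v(s_i')^2+3Bz_i$. Each $s_i'$ is either $s_{i+1}$ or terminal, so the sum telescopes to at most $3BZ_t+B^2$. The third sum is at most $2BG_t$.

Solving the resulting inequality gives $\mathcal V_t\le C(B(Z_t+G_t)+xB^2)$. Now apply (2) to $g_i\varepsilon_i$. ∎

**Proof of Lemma 3.2.** We fix the first round of $J$ and take a union bound over its $K$ possible values.

In the episodic protocols, let $P$ be the sum over $J$ of the conditional reset probabilities. Then $P\ge q(J)$, and (2) gives
$$
\mathrm{Exc}(J)\ge P-q(J)-C(\sqrt{\iota P}+\iota).
$$
The claim follows from $C\sqrt{\iota P}\le C\sqrt{\iota q(J)}+(P-q(J))+C^2\iota/4$.

In the continuing protocol, apply Lemma A.1 with $z=c$ and $v=f$. Assumption 3.1 gives $G_t=0$ and $c_i-q\ge\varepsilon_i+f(s_i)-f(s_{i+1})$. If $Z$ is the number of resets in $J$, then
$$
\mathrm{Exc}(J)\ge-C(\sqrt{\iota BZ}+\iota B).
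$$
If $Z\le q(J)$, this is the claim. Otherwise $\mathrm{Exc}(J)>0$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.3.** Suppose the auditor and the copies of the priced learners meet their guarantees. Let $J$ be a prefix of phase $j$ in a stage with value $e$, so $\lambda e=2^jR$. If $J$ ends at round $k$, then $E(N_k^*)\le e$, and hence
$$
\mathrm{Reg}(J)+\lambda\,\mathrm{Exc}(J)\le R+\lambda e\le2\lambda e .
$$
Item 3 of Definition 4.2 now gives three bounds.

- Always, $\mathrm{Exc}(J)\ge-e$. Hence $\mathrm{Reg}(J)\le3\cdot2^jR$.
- If $J$ is a complete phase, then $\mathrm{Exc}(J)\ge6e-e$. Hence $\mathrm{Reg}(J)\le-3\cdot2^jR$.
- The sum in step 3 of Algorithm 1 rises by at most one per round. Hence $\mathrm{Exc}(J)\le6e+1+e\le8e$.

At any time during phase $j$, the regret of the current stage is therefore at most
$$
3\cdot2^jR-\sum_{i<j}3\cdot2^iR=3R .
$$
No set of rounds has regret below $-HK$, and $R\ge H$. So a complete phase has $2^j\le K/3$, and each stage has at most $L$ phases.

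The error bars lie between $E(0)$ and $\kappa E(K)\le\kappa(K+2)E(0)$. Thus there are $O(L+\kappa)$ stages. The auditor's rounds add at most $\kappa R$ to the regret, which proves the first bound.

The values $e$ used up to round $k$ are distinct powers of two, each at most $2\kappa E(N_k^*)$. Their sum is at most $4\kappa E(N_k^*)$. The excess is therefore at most $(8L\cdot4\kappa+\kappa)E(N_k^*)$, which proves the second bound.

It remains to bound the failure probability. Conditionally on the history when it starts, each copy faces a valid instance of its protocol. With adaptive starts, the auditor's intervening rounds are part of the rule that produces the copy's initial states. In the continuing protocol, a phase is an uninterrupted piece of the trajectory. So each copy fails with conditional probability at most $\delta$. Up to the first failure, at most $O(L(L+\kappa))$ copies are started, and a union bound finishes the proof. ∎

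**Proof of Theorem 4.4.** The learner for $\mathcal M$ serves as $\mathcal A_\lambda$ for every $\lambda$. We construct the auditor, writing $E^*=E(qK)$.

*The test at level $\alpha$.* Simulate the learner for $\mathcal M^\alpha$ for $K$ rounds. When it takes the outside action, generate the outcome with a coin. Otherwise, play a real round of $M$ and report zero rewards. If a request would bring the number of real rounds above $R/H$, stop and answer LOW. If all $K$ rounds finish, answer HIGH.

The test is a prefix of a full run on $M^\alpha$. Suppose that in the full run the learner meets its guarantee. Suppose also that Lemma 3.2 holds for the real rounds, and for the coin rounds viewed as one-step episodes with reset probability $\alpha$. Together these events have probability at least $1-3\delta$.

If $\alpha\le q$, the outside action is among the safest, so the benchmark reward is $H$. Each real round then adds $H$ to the regret, and each coin round adds zero. Thus the answer is HIGH. In other words,
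$$
\text{LOW}\ \Longrightarrow\ \alpha>q.\tag{3}
$$

For any $\alpha$, the benchmark risk of $M^\alpha$ is $b=\min\{\alpha,q\}$. Consider a prefix with $n$ coin rounds. Let $X$ be the sum of $c_i-q$ over its real rounds, so $X\ge-E^*$. The sum of $c_i-b$ over its coin rounds is at least
$$
(\alpha-b)n-E_0(\alpha n)\ge\tfrac12(\alpha-b)n-CE^* .
$$
Here we used $E_0(N+x)\le E_0(N)+x/2+C_0^2B\iota/2$. The learner's excess on $M^\alpha$ is at most $E(bK)\le E^*$, and $b\le q$. Hence
$$
X+\tfrac12(\alpha-b)n\le CE^*.\tag{4}
$$
If the answer is HIGH, then $n\ge K-R/H\ge K/2$ at the end of the test, and so
$$
\text{HIGH}\ \Longrightarrow\ \alpha\le q+CE^*/K.\tag{5}
$$

*Bisection.* Start with the interval $[0,1]$ and test its midpoint. Keep the lower half after LOW and the upper half after HIGH. After $L$ tests, let $\hat q$ be the upper endpoint. By (3) and (5),
$$
q\le\hat q\le q+CE^*/K .
$$
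The auditor plays the real rounds of these tests. There are at most $LR/H$ of them, and by (4) their excess never exceeds $CLE^*$. This is item 1 of Definition 4.2.

It passes all later rounds, announcing $\hat q_k=\hat q$ and $e_k=C'E(\hat qK)$ for a large absolute constant $C'$. Since $E$ is a tolerance, $E^*\le E(\hat qK)\le(2+C)E^*$. This gives item 2. Item 3 follows from $K|\hat q-q|\le CE^*$ and Lemma 3.2. ∎

**Proof of Corollary 4.5.** Take $E(N)=\sqrt{\Gamma N}+\Gamma$. The range of $R$ implies $D\le K$ and $R/H\ge D$.

*Priced learners.* Multiply (1) by $H+\lambda$ and write $N=N_k^*\le K$. Then
$$
\begin{aligned}
\mathrm{Reg}([k])+\lambda\,\mathrm{Exc}([k])
&\le\sqrt{D(H+\lambda)(HK+\lambda N)}+D(H+\lambda)\\
&\le H\sqrt{DK}+DH+\sqrt{2\lambda DHK}+\lambda(\sqrt{DN}+D).
\end{aligned}
$$
The first two terms total at most $R/2$. The third is at most $R/2+\lambda DHK/R$. So the whole is at most $R+\lambda E(N)$.

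*Auditor.* The auditor plays its rounds with the algorithm for $\lambda=\infty$. Let $F_k$ be the number of resets in $I_k$. By (1) and Lemma 3.2,
$$
|F_k-q(I_k)|\le\sqrt{Dq(I_k)}+D\le E(N_k^*).\tag{6}
$$
This bounds the auditor's own excess.

In the fixed-start and continuing protocols, it plays the first $n=\lfloor R/H\rfloor$ rounds. It then announces $\hat q_k=F_n/n$, and we put $\hat N_k=K\hat q_k$. Since $DK/n\le\Gamma$, the first inequality in (6) gives $|\hat N_k-N^*|\le E(N^*)$.

With adaptive starts, it plays each round with probability $p=R/(HK)$, using a coin tossed after $s_1^k$ is determined. By (2), $|I_K|\le CR/H$, and for all $k$,
$$
|q(I_k)-pN_k^*|\le C\big(\sqrt{\iota pN_k^*}+\iota\big).
$$
Put $\hat N_k=F_k/p$. With the first inequality in (6) and $\Gamma=2D/p$, this gives $|\hat N_k-N_k^*|\le CE(N_k^*)$. So the nondecreasing quantity $\hat N_k-F_k$ is within $CE(N_k^*)$ of the sum of $q_i$ over passed rounds up to $k$. The auditor announces as $\hat q_k$ the increase of this quantity since the previous passed round.

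In all protocols, the error on any set of successive passed rounds ending at $k$ is at most $CE(N_k^*)$. Moreover $|\hat N_k-N_k^*|\le N_k^*/2+C\Gamma$, so $E(\hat N_k)$ and $E(N_k^*)$ agree up to an absolute factor. Thus $e_k=C'E(\hat N_k)$ gives an auditor with slack $O(1)$ and failure probability $O(\delta)$. Apply Theorem 4.3.

*The weaker base guarantee.* Take the constant tolerance $E=\sqrt{\Gamma K}+\Gamma$. The priced bound is now $(H+\lambda)(\sqrt{DK}+D)\le R+\lambda E$. The middle term of (6) becomes $\sqrt{D|I_k|}+D$, where $|I_k|\le CR/H$. All estimation errors are again at most $CE$, and the auditor announces $e_k=C'E$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.2.**

*Step 1: the weights.* We have $\|\phi_t\|/\|\Lambda_t\|^{1/2}\le\sigma_t\le1$. Hence $\|\Lambda_{t+1}\|\le\|\Lambda_t\|+\|\Lambda_t\|^{1/2}$, and by induction $\|\Lambda_t\|\le t^2$. Also $\det\Lambda_{t+1}=(1+\sigma_t)\det\Lambda_t$. Therefore
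$$
\sum_{t\le T}\sigma_t\le2\log\det\Lambda_{T+1}\le S,
$$
and $Q_w$ is computed at most $S+1$ times.

*Step 2: uniform concentration.* Every past sample has $\|\phi_i/\sigma_i\|_{\Lambda^{-1}}\le1$. So $\|\hat w(v)\|_2\le2BT$ whenever $0\le v\le B$.

Consider all functions
$$
s\mapsto\operatorname{clip}_{[0,B]}\big(\min_a\{\langle\phi(s,a),w\rangle-\|A\phi(s,a)\|_2\}-\rho\big),
$$
where $\|w\|_2\le2BT$, $\rho\in[0,2]$, and $A$ is block diagonal with norm at most $\beta(T)$. This class contains every fixed point $v_{w,\rho}$ that the algorithm can consider. Its members are 1-Lipschitz in each of $w$, $A$ and $\rho$.

Consider also the predictable coefficients $g_i\equiv1$ and
$$
g_i(\theta)=\operatorname{clip}_{[-1,1]}(\langle\theta,\phi_i\rangle/\sigma_i),\qquad\|\theta\|_2\le1 .
$$
By Step 1 these are $T$-Lipschitz in $\theta$.

There are $O(d^2H)$ parameters in all. For $C_1$ large, there is a net of sup-norm accuracy $1/T$ whose size $\mathcal N$ satisfies $\log(4T\mathcal N/\delta)\le\chi$. Rounding to the net changes $\sum g_i\varepsilon_i$ by $O(B)$ and $G_t$ by at most 2. So with probability $1-\delta$, Lemma A.1 holds with $x=\chi$ for all these functions, coefficients and times. We work on this event.

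*Step 3: every fixed point is accurate.* Suppose $w=\hat w(v)$, where $v=v_{w,\rho}$ and $\rho\in[0,2]$. By Assumption 5.1, $\mathbb E[z+v(s')\mid s,a]=\langle\phi(s,a),w_v\rangle$ for some $w_v$ with $\|w_v\|_2\le3B\sqrt{dH}$. Put $b=\|w-w_v\|_\Lambda$.

For each past step,
$$
v(s_i)\le\max\{0,\langle\phi_i,w\rangle\}\le m_i+b\sigma_i ,
$$
so $G_t\le bS$. Next,
$$
\Lambda(w-w_v)=\sum_i\phi_i\varepsilon_i/\sigma_i-w_v .
$$
If $\|\theta\|_\Lambda\le1$, then $\|\theta\|_2\le1$ and $\langle\theta,\phi_i\rangle/\sigma_i=g_i(\theta)$. Taking the supremum over such $\theta$ gives
$$
b\le3B\sqrt{dH}+C\big(\sqrt{\chi B(Z+bS)}+\chi B\big).
$$
Solving this yields $b\le\beta(Z)$ for an absolute $C_2$ that does not depend on $C_1$. Thus, for all $s,a$,
$$
0\le\mathbb E[z+v(s')\mid s,a]-Q_w(s,a)\le2\beta(Z)\|\phi(s,a)\|_{\Lambda^{-1}}.\tag{7}
$$
In particular $v(s)\le\mathbb E[z+v(s')\mid s,a]$ everywhere. So this $v$ has $G_t=0$ at all times, including later ones. Step 2 then gives
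$$
\Big|\sum_{i\le t}\varepsilon_i\Big|\le\beta(Z_t)\qquad\text{for all }t\le T.\tag{8}
$$

*Step 4: optimism.* In the episodic protocols, let $V\in[0,1]$ be the least expected remaining loss. By (7) and backward induction, $\min_aQ_w(s,a)\le V(s)$ and $v\le V$. Hence the upper clip is inactive, and $v(s_1^k)\le\ell_k^*$.

In the continuing protocol, write $\ell^*=\ell_k^*$ and $h=(h_r+\lambda h_c)/(1+\lambda)$, with $h=h_c$ if $\lambda=\infty$. Assumption 3.1 gives $0\le h\le B$ and $\mathbb E_{\pi^*}[z+h(s')\mid s]\le\ell^*+h(s)$.

Take the grid point $\rho\in(\ell^*,\ell^*+1/K]$. The continuous map $w\mapsto\hat w(v_{w,\rho})$ sends the ball of radius $2BT$ into itself, so it has a fixed point by Brouwer's theorem. For that fixed point put $\mu=\sup_s(v(s)-h(s))$. By (7),
$$
\min_aQ_w(s,a)-\rho\le h(s)+\mu-(\rho-\ell^*).
$$
This implies $\mu\le\max\{0,\mu-(\rho-\ell^*)\}$, so $\mu\le0$. The left side of the display is then at most $B$, and this $\rho$ is admissible. The algorithm therefore always selects some $\rho\le\ell^*+1/K$, with the upper clip inactive.

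*Step 5: summation.* Let $\Lambda$ be the matrix of the last computation, and let $\Lambda'$ be the matrix at the start of the current round. For $\Lambda'\succeq\Lambda\succ0$, we have
$$
\|\phi\|^2_{\Lambda^{-1}}\le\frac{\det\Lambda'}{\det\Lambda}\,\|\phi\|^2_{\Lambda'^{-1}}
$$
(Abbasi-Yadkori et al., 2011, Lemma 12). Earlier steps of a round update other blocks, so $\|\phi_t\|_{\Lambda^{-1}}\le\sqrt2\,\sigma_t$.

Fix $k$, let $Z$ be the total loss of the first $k$ rounds, and put $\beta=\beta(Z)$. By the greedy choice, the inactive upper clip and (7), each step of these rounds has $v(s_t)\ge m_t-3\beta\sigma_t-\rho$. Equivalently,
$$
z_t\le\rho+v(s_t)-v(s_t')+3\beta\sigma_t+\varepsilon_t .
$$
We sum over $t$.

- By Step 4, the first three terms total at most $\sum_{i\le k}\ell_i^*$ in the episodic protocols. In the continuing protocol they total at most $\sum_{i\le k}\ell_i^*+1+B(S+1)$.
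- By Step 1, the fourth term totals at most $3\beta S$.
- By (8), the noise totals at most $2\beta$ between successive computations, and so at most $2\beta(S+1)$ overall.

Hence
$$
Z\le\sum_{i\le k}\ell_i^*+C\big(\sqrt{\chi BS^2Z}+\chi BS^2\big).
$$
Solving for $Z$ gives (1) with $D=O(\chi BS^2)$. ∎

**Proof of Theorem 5.3.** Combine Lemma 5.2 with Corollary 4.5. In the episodic protocols, backward induction evaluates value functions only at stored next states. The running time is therefore polynomial in $d$, $H$, $K$ and the number of actions. ∎

**Proof of Theorem 5.4.** Each round begins with a choice among $d$ arms. Each arm is a deterministic path of $H$ steps whose flag can be raised only at the last step. Arm 0 pays 1 per step, and the others pay nothing. The indicator vector of the arm is a $d$-dimensional feature satisfying Assumption 5.1. In the continuing protocol there is one state, and Assumption 3.1 holds with zero functions.

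Put $q=N/K$ and $x=4R/(H(d-1))$, so that $q\le1/2$ and $x\le K/2$. Define
$$
\Delta=\min\Big\{\tfrac14,\ \max\Big\{\sqrt{\tfrac{q}{32x}},\ \tfrac1{32x}\Big\}\Big\}.
$$
Then $\Delta^2\le(q+\Delta)/(32x)$.

In the first instance, every arm has reset probability $q+\Delta$. The benchmark is arm 0, and the regret is $H$ times the number of pulls of other arms. So some arm $i\ne0$ is pulled at most $x/4$ times in expectation. By Markov's inequality, the event $\mathcal E$ that it is pulled at most $x$ times has probability at least $3/4$.

In the second instance, lower the reset probability of arm $i$ to $q$, so that $N^*=N$. Draw each arm's flags in advance. The event $\mathcal E$ depends on arm $i$ only through its first $\lfloor x\rfloor$ flags. Since $q+\Delta\le3/4$,
$$
\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q+\Delta)\big)\le\frac{4\Delta^2}{q+\Delta}\le\frac1{8x}.
$$
By Pinsker's inequality, the probabilities of $\mathcal E$ in the two instances differ by at most $1/4$. So $\mathcal E$ has probability at least $1/2$ in the second instance.

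There, each pull of an arm other than $i$ adds $\Delta$ to the expected excess. Thus
$$
\mathbb E\,\mathrm{Exc}([K])\ge\tfrac12\Delta(K-x)\ge\Delta K/4 .
$$
Substituting $K/x=(d-1)HK/(4R)$ gives the claim. ∎
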